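\documentclass[onecolumn,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\K}{\mathsf{K}}
\newcommand{\N}{\mathsf{N}}
\newcommand{\Nr}{\mathsf{N}_{\mathrm r}}
\newcommand{\M}{\mathsf{M}}
\newcommand{\m}{\mathsf{m}}
\newcommand{\D}{\mathsf{D}}
\newcommand{\Ls}{\mathsf{L}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\q}{\mathsf{q}}
\newcommand{\F}{\mathbb{F}_{\mathsf q}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Ic}{\mathcal{I}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Uc}{\mathcal{U}}
\newcommand{\fl}[1]{\lfloor #1\rfloor}
\newcommand{\ce}[1]{\lceil #1\rceil}

\begin{document}
\title{Rational Approximation and the Optimal Source Key Size of Secure Gradient Coding}
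\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In secure gradient coding, each of $\K$ datasets is stored on $\M=\N-\Nr+\m$ of $\N$ equally loaded servers. A user must learn the sum of the gradients from any $\Nr$ servers, and nothing more from all of them. We study the minimum source key size $\eta^\star$ at communication cost $\Nr/\m$, for $\N\mid\K$ and large fields. The best known scheme can exceed $\N/\M$ by a term of order $\M/\m$. We define an explicit integer $\kappa$, which measures how well $\N/\M$ is approximated from below by fractions and never exceeds the inverse Ackermann function $\alpha(\M/\m)$. For every $\M\ge\m\ge1$ we prove that $\kappa-O(1)\le\eta^\star-\N/\M\le2\kappa+O(1)$, with absolute constants. The lower bound holds for all $\N$ and covers nonlinear schemes. The upper bound holds for all $\N$ outside $O(1+\log^*(\M/\m))$ residue classes modulo $\M$. For every $\N$, we achieve $\N/\M+2\alpha(\M/\m)+O(1)$. We also determine $\eta^\star$ exactly when $\m\ge2(\N-\Nr)$ or $\N\bmod\M\le\m$.
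\end{abstract}

\section{Introduction}

Secure aggregation lets one party learn a sum of private vectors while the summands stay hidden~\cite{bonawitz}. With information-theoretic security, the hiding is done by correlated keys, and the total randomness in these keys is a basic cost of the protocol.

This paper studies that cost in gradient coding, which was introduced in~\cite{tandon}. There are $\K$ datasets and $\N$ servers, and each dataset is stored on $\M=\N-\Nr+\m$ servers. Every server sends one coded message, and any $\Nr$ messages must determine the sum of the gradients. The optimal communication cost under linear encoding is $\Nr/\m$~\cite{ye}; heterogeneous assignments were treated in~\cite{jahani}.

Wan, Sun, Ji and Caire~\cite{wan} added the requirement that the user learn only the sum, and showed that it costs no extra communication. For $\m=1$ they gave a converse bound and a recursive scheme for the source key size, and proved optimality when $\M/\gcd(\N,\M)\le4$. Zhou, Huang, Wan and Qiu~\cite{zhou}, whose work is the closest to ours, extended the bound and the scheme to $\m\ge1$. Their closed-form converse is
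\begin{equation}
\eta^\star\ge\ce{\m\N/\M}/\m-1.\label{eq:old}
\end{equation}
It can be far from their scheme. For $\N=2\M-1$ with $\M\ge2\m+1$ odd, \eqref{eq:old} gives $1$, while \cite[Theorem~3]{zhou} achieves $1+(\M-1)/(2\m)$. More recent papers fix an arbitrary assignment and study uncoded groupwise keys~\cite{you} or hierarchical networks~\cite{zhang}. They do not minimize the source key size over assignments.

\paragraph*{Main Contributions}
We work in the setting of~\cite{zhou}: equal server loads, $\N\mid\K$, and large fields. All constants below are independent of $\K,\N,\M$ and $\m$.
\begin{itemize}
\item We define an arithmetic quantity $\kappa\le\alpha(\M/\m)$ and prove that $\eta^\star\ge\N/\M+\kappa-O(1)$ for all parameters.
\item We give a linear scheme with source key size at most $\N/\M+2\alpha(\M/\m)+O(1)$ for all parameters. Outside $O(1+\log^*(\M/\m))$ residue classes of $\N$ modulo $\M$, it needs at most $\N/\M+2\kappa+O(1)$. For each such system, this determines $\eta^\star-\N/\M$ within a factor of $2$ and an additive constant.
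\item We determine $\eta^\star$ exactly when $\m$ is at least twice the number of stragglers, and when $\N\bmod\M\le\m$.
\end{itemize}

\paragraph*{Notation Convention}
System parameters are in sans-serif type and $[n]=\{1,\dots,n\}$. The remainder $a\bmod b$ lies in $\{0,\dots,b-1\}$. Entropies are in $\q$-ary units. We write $F^{(j)}$ for the $j$-fold iterate of $F$, $\log^*$ for the iterated binary logarithm, and $\fl{y}_B=\fl{By}/B$. Throughout, $\mu=\M/\m$ and $\D=\N-\M$, so that $\Nr=\D+\m$.

\section{System Model}

We recall the $(\K,\N,\Nr,\m)$ secure gradient coding problem of~\cite{wan,zhou}, where $1\le\m\le\Nr\le\N$ and $\N\mid\K$. The gradients $g_1,\dots,g_\K$ are independent and uniform on $\F^{\Ls}$. The keys $Q=(Q_1,\dots,Q_\N)$ are independent of the gradients, and the source key size is $\eta=H(Q)/\Ls$.

{\it Data assignment phase.} Dataset $k$ is stored on a set $\Sc_k\subseteq[\N]$ of $\M$ servers. Server $n$ receives $Q_n$ and exactly $w=\K\M/\N$ datasets. This equal load is the one used in the schemes and in Appendix~B of~\cite{zhou}. Without it, $\M$ servers could store everything and no key would be needed.

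{\it Computing phase.} Server $n$ sends $X_n\in\F^{\T_n}$, an arbitrary function of $Q_n$ and of the gradients of its datasets.

{\it Decoding phase.} For every $\Ac\subseteq[\N]$ of size $\Nr$, the messages $X_\Ac$ must determine $\sum_kg_k$. Security means that $I(g_1,\dots,g_\K;X_{[\N]}\mid\sum_kg_k)=0$. The communication cost is $\max_{|\Ac|=\Nr}\sum_{n\in\Ac}\T_n/\Ls$.

Let $\eta^\star$ be the infimum of $\eta$ over all $\q$, $\Ls$, assignments and schemes with communication cost at most $\Nr/\m$. Our schemes are linear, and work whenever $\m\mid\Ls$ and $\q$ is sufficiently large. Hence all our results also hold for the optimum under linear encoding.

\section{Main Results}

For a real $\xi$ and an integer $x\ge1$, let
\[
\delta_\xi(x)=\min_{b\in[x]}\bigl(\xi-\fl{\xi}_b\bigr)\in[0,1/x)
\]
be the error of the best approximation of $\xi$ from below with denominator at most $x$. Define
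\begin{equation}
G^\xi_0(x)=\ce{1/\delta_\xi(x)},\qquad G^\xi_{t+1}(x)=(G^\xi_t)^{(x+1)}(x),\qquad
\kappa_\xi(\mu)=\min\{t\ge0:G^\xi_t(2)\ge\mu\},\label{eq:kappa}
\end{equation}
with $1/0=\infty$ and $G_t^\xi(\infty)=\infty$. The same recursion, started from $A_0(x)=x+1$, gives the Ackermann hierarchy $A_t$ and its inverse $\alpha(\mu)=\min\{t\ge0:A_t(2)\ge\mu\}$. Since $G_0^\xi(x)\ge x+1$, we have $\kappa_\xi(\mu)\le\alpha(\mu)$. We abbreviate $\kappa=\kappa_{\N/\M}(\mu)$.

We begin with the converse, which is proved in Appendix~\ref{app:converse}.

\begin{thm}\label{thm:converse}
There is an absolute constant $C$ such that, for every $(\K,\N,\Nr,\m)$ secure gradient coding problem,
\[
\eta^\star\ge\N/\M+\kappa_{\N/\M}(\M/\m)-C.
\]
\end{thm}

Our scheme, described in Section~\ref{sec:schemes}, is governed by the same function at a slightly shifted point.

\begin{thm}\label{thm:scheme}
There are absolute positive integers $c_0,C$ such that every $(\K,\N,\Nr,\m)$ secure gradient coding problem has, over all sufficiently large fields, a linear scheme with communication cost $\Nr/\m$ and
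\[
\eta\le\N/\M+2\kappa_{(\N-c_0)/\M}(\M/\m)+C\le\N/\M+2\alpha(\M/\m)+C.
\]
\end{thm}

The next corollary compares the two bounds. Its proof is in Appendix~\ref{app:arith}.

\begin{cor}\label{cor:main}
There is an absolute constant $C$ such that the following hold for all $\M\ge\m\ge1$.
\begin{itemize}
\item[(a)] For all $\N\ge\M$ outside $O(1+\log^*\mu)$ residue classes modulo $\M$,
\[
\kappa-C\le\eta^\star-\N/\M\le2\kappa+C.
\]
\item[(b)] For all $\N\ge\M$ outside a fraction $O(1/(1+\alpha(\mu)))$ of the residue classes modulo $\M$, and always when $\N\equiv-1\pmod\M$,
\[
\alpha(\mu)-C\le\eta^\star-\N/\M\le2\alpha(\mu)+C.
\]
\end{itemize}
\end{cor}

For large $\m$ we obtain exact values. The proof is in Appendix~\ref{app:exact}.

\begin{thm}\label{thm:exact}
For the $(\K,\N,\Nr,\m)$ secure gradient coding problem, write $\N=p\M+r$ with $0\le r<\M$. Then $\eta^\star\ge p-1+\min\{r/\m,1\}$. If $r\le\m$ or $\m\ge2(\N-\Nr)$, then
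\[
\eta^\star=p-1+r/\m.
\]
\end{thm}

\begin{rem}[Range of $\kappa$]
The value of $\kappa$ depends strongly on $r$. The proof of Corollary~\ref{cor:main}(b) gives $\kappa\ge\alpha(\mu)-4$ for most $r$ when $\mu$ is large. In contrast, $\kappa\le3$ whenever $r\log_2\mu\le\M$, because then $G_0^{\N/\M}(2)\ge\log_2\mu$.
\end{rem}

\begin{rem}[What remains open]
We do not close the factor of $2$, and we do not know whether the exceptional classes in Corollary~\ref{cor:main}(a) are needed. The constants are not optimized, so the gain in Theorems~\ref{thm:converse} and~\ref{thm:scheme} is asymptotic in $\M/\m$.
\end{rem}

We close the section with three comparisons with~\cite{zhou}. For $\N=2\M-1$ with $\M$ odd and $\M/\m\to\infty$, their bounds are $1$ and $1+(\M-1)/(2\m)$, and the optimum is $\Theta(\alpha(\M/\m))$. For $(\N,\M,\m)=(1752,1001,2)$, their scheme uses $\eta=126.5$, while Lemma~\ref{lem:euclid} below with $a/b=7/4$ gives $\eta\le6.5$. For $(\N,\M,\m)=(24,10,4)$, the bound~\eqref{eq:old} is $1.5$, while Theorem~\ref{thm:exact} gives $\eta^\star=2$.

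\section{New Achievable Schemes for Theorem~\ref{thm:scheme}}\label{sec:schemes}

By merging datasets in groups of $\K/\N$, we may assume $\K=\N$. Fix $\m$. An $(\N,\M)$ \emph{block}, where $\N\ge\M\ge\m$, consists of an assignment as above, a vector space $V$ over $\F$, a linear map $\sigma:V\to\F^\m$, and linear forms $\ell_1,\dots,\ell_\N$ on $V$, such that:
\begin{itemize}
\item[(C1)] for each $k$, $\sigma$ maps $\{x:\ell_n(x)=0\text{ for all }n\notin\Sc_k\}$ onto $\F^\m$;
\item[(C2)] if $\sigma(x)\ne0$, then more than $\M-\m$ of the values $\ell_n(x)$ are nonzero.
\end{itemize}
Let $\m f(\N,\M)$ be the least integer $\lambda$ such that blocks with $\dim V\le\lambda$ exist over all sufficiently large fields.

A block gives a secure scheme by the method of~\cite{wan}. Take $\Ls=\m$, repeating the scheme for longer gradients. Let $E_k$ be a right inverse of $\sigma$ with image in the space of (C1), and let $Z$ be uniform on $\ker\sigma$. Server $n$ gets $Q_n=\ell_n(Z)$ and sends $\ell_n(x)$, where $x=Z+\sum_kE_kg_k$. It can compute this by (C1). By (C2), any $\Nr$ messages determine $\sigma(x)=\sum_kg_k$. Given the gradients, $x$ is uniform on $\sigma^{-1}(\sum_kg_k)$, which proves security. Thus
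\begin{equation}
\eta\le f(\N,\M)-1\quad\text{is achievable.}\label{eq:secure}
\end{equation}

Call $x$ \emph{bad} for a set $\Ac$ of servers if $\sigma(x)\neq0$ and $\ell_n(x)=0$ for all $n\in\Ac$. Condition (C2) says that no vector is bad for a set of size $\Nr$. The common kernel of the $\ell_n$ lies in $\ker\sigma$, and we always factor it out. Then, for every $\Ac$,
\begin{equation}
\#\{x:x\text{ is bad for }\Ac\}\le\q^{\,\N-\M+\m-|\Ac|}.\label{eq:count}
\end{equation}
To see this, identify $x$ with the word $(\ell_n(x))_n$. Suppose that the words vanishing on $\Ac$ form a space of dimension $j$ on which $\sigma\ne0$. Each word of its reduced echelon basis has $j-1$ zeros outside $\Ac$, and one of these words is bad. So $|\Ac|+j-1<\Nr$, which gives~\eqref{eq:count}.

We also allow \emph{empty} $(\N,0)$ blocks, in which no server stores any dataset, $V=\F^\m$, $\sigma$ is the identity, and all $\ell_n=0$. They satisfy (C1), (C2) and~\eqref{eq:count}, and we put $f(\N,0)=1$.

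In Schemes 2 and 3 the forms are random. It suffices there to bound the expected number of bad vectors, for each $\Ac$ of size $\Nr$, independently of $\q$. One bad vector yields $\q-1$ of them, so Markov's inequality and a union bound then give (C2) for large $\q$.

\subsection{Scheme 1: Polynomial Codes and Disjoint Unions}
We use two known constructions, the polynomial code~\cite{ye,jahani} and the disjoint union~\cite{wan,zhou}:
\begin{align}
f(\N,\M)&\le1+\D/\m,\label{eq:poly}\\
f(\N_1+\N_2,\M)&\le f(\N_1,\M)+f(\N_2,\M).\label{eq:sum}
\end{align}
For~\eqref{eq:poly}, use the cyclic assignment. Let $V$ be the polynomials of degree less than $\D+\m$, let the $\ell_n$ be evaluations at distinct points, and let $\sigma$ return the top $\m$ coefficients. The multiples of a monic polynomial of degree $\D$ realize every value of $\sigma$, which gives (C1). Counting roots gives (C2). For~\eqref{eq:sum}, place two blocks side by side, with $V=V_1\oplus V_2$ and $\sigma=\sigma_1+\sigma_2$.

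\subsection{Scheme 2: Joining Many Blocks}
The next scheme combines any number of blocks and pays only for the most expensive one. With two blocks, one of them empty, its assignment is that of Scheme~4 in~\cite{zhou}.

\begin{lem}\label{lem:join}
Let $\N_i-\M_i=\D$ for $i\in[k]$, where $\M_i=0$ or $\M_i\ge\m$. If $\N=\sum_i\N_i$ and $\M=\N-\D\ge\m$, then
$f(\N,\M)\le1+\max_if(\N_i,\M_i)$.
\end{lem}
\begin{proof}
Put $\lambda=\m\max_if(\N_i,\M_i)$. If $\lambda\ge\D$, use~\eqref{eq:poly}. Assume $\lambda<\D$.

{\it Data assignment phase.} Keep the assignment inside each block, and also store each dataset on all servers of the other blocks. Every dataset misses $\D$ servers and every server misses $\D$ datasets.

{\it Computing phase.} Let $V=\F^\m\times\F^\m\times\F^{\lambda-\m}$, and let $\sigma$ be the first projection. Choose distinct scalars $\beta_i$ and linear maps $\pi_i:V_i\to\F^{\lambda-\m}$ that are injective on $\ker\sigma_i$. Embed $V_i$ in $V$ by
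$x\mapsto(\sigma_ix,\beta_i\sigma_ix,\pi_ix)$.
A vector with $\sigma(x)\ne0$ lies in at most one $V_i$. Extend each form of block $i$ from $V_i$ to $V$, uniformly and independently at random. Condition (C1) is inherited.

{\it Decoding phase.} Fix $\Ac$ of size $\D+\m$, and let $\Ac_i$ be its part in block $i$. For $x\notin V_i$, the values $\ell_n(x)$ in block $i$ are independent and uniform. The expected number of bad vectors outside all $V_i$ is therefore at most $\q^{\lambda+\m}\q^{-\D-\m}\le1$. By~\eqref{eq:count}, the expected number in $V_i$ is at most $\q^{\D+\m-|\Ac_i|}\q^{-|\Ac\setminus\Ac_i|}=1$. The total is at most $k+1$.
\end{proof}

A first consequence is that ratios just above a fixed fraction have bounded cost.

\begin{lem}\label{lem:euclid}
If $a\ge b\ge1$ are integers, $\M\ge\m$ and $E=b\N-a\M\ge0$, then $f(\N,\M)\le a+E/\m$.
\end{lem}
\begin{proof}
Use induction on $a$. If $a=b$, then $\D\le E$ and~\eqref{eq:poly} applies. If $a\ge2b$, then $f(\N,\M)\le1+f(\N-\M,\M)$, and we use the pair $(a-b,b)$ with the same $E$. Now let $b<a<2b$. If $\M-\D\ge\m$, joining with an empty block gives $f(\N,\M)\le1+f(\M,\M-\D)$. We then use the pair $(b,2b-a)$, again with the same $E$. Otherwise $E=b\D-(a-b)\M>\D-(a-b)\m$, and~\eqref{eq:poly} applies.
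\end{proof}

\subsection{Scheme 3: Five Blocks on a Cycle}
This scheme handles ratios $\N/\M$ just below $2$.

\begin{lem}\label{lem:five}
For $j\in\mathbb Z_5$, let $\M_j=0$ or $\m\le\M_j\le\N_j$, and suppose $\M_j+\N_{j-1}+\N_{j+1}=\M$. Put $\N=\sum_j\N_j$ and $\lambda=\m\sum_jf(\N_j,\M_j)$. If every $\N_j\ge\lambda$, then $f(\N,\M)\le\lambda/\m$.
\end{lem}
\begin{proof}
{\it Data assignment phase.} Keep the assignment inside each block, and also store the datasets of block $j$ on all servers of blocks $j\pm1$. Every dataset has $\M$ servers and every server has $\M$ datasets.

{\it Computing phase.} Let $V=\bigoplus_jV_j$ and $\sigma=\sum_j\sigma_j$. Server $n$ of block $j$ uses $\ell_n(x_j)$ plus an independent uniformly random form in $(x_{j-1},x_{j+1})$. Condition (C1) is inherited.

{\it Decoding phase.} Fix $\Ac$ of size $\Nr$, with part $\Ac_j$ in block $j$. First consider vectors whose only nonzero component is $x_j$. The set $\Ac$ has at least
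\[
\Nr-\N_{j+2}-\N_{j+3}-|\Ac_j|=\N_j-\M_j+\m-|\Ac_j|
\]
servers in blocks $j\pm1$, and their values are independent and uniform. By~\eqref{eq:count}, the expected number of such bad vectors is at most $1$.

Any other $x$ with $\sigma(x)\ne0$ has $\sigma_j(x_j)\ne0$ and $x_i\ne0$ for some $i\ne j$. The index $i$ has a neighbor $l\in\{j+2,j+3\}$, so the values in blocks $j-1$, $j+1$ and $l$ are uniform. In block $j$, either all values are uniform, or at least $\M_j-\m+1$ of them are fixed and nonzero. In the second case, $x$ can be bad only if those servers lie outside $\Ac$. Only $\M-\m$ servers lie outside $\Ac$. So, if $x$ can be bad at all, the number of uniform values in $\Ac$ is at least
\[
\N_{j-1}+\N_{j+1}+\N_l+(\M_j-\m+1)-(\M-\m)=\N_l+1>\lambda .
\]
These vectors contribute at most $1$ to the expectation, and the total is at most $6$.
\end{proof}

\subsection{The Combined Scheme}
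We describe repeated joins by \emph{templates}, which are ideal values of $\D/\N$. Let $\Theta_0=\{0\}$. Let $\Theta_{t+1}$ consist of $0$ and all numbers
\begin{equation}
\theta=\frac1{c-\theta_1-\dots-\theta_k},\qquad k\ge0,\quad\theta_i\in\Theta_t,\quad c\in\mathbb Z,\quad c\ge4k+4.\label{eq:template}
\end{equation}
Then $\Theta_t\subseteq\Theta_{t+1}\subseteq[0,1/4]$. A template can be realized without any divisibility assumption.

\begin{lem}\label{lem:round}
Let $v\ge2$ be an integer, $\theta\in\Theta_t$, $\M\ge\m$, and $1\le\D-\theta\N\le v\m$. Then $f(\N,\M)\le2t+9v+1$.
\end{lem}
\begin{proof}
If $\D\le9v\m$, use~\eqref{eq:poly}. This covers $\theta=0$. Otherwise write $\theta$ as in~\eqref{eq:template} with $\theta_i\in\Theta_{t-1}$, and use induction. Put $\D_i=\ce{\theta_i\D}+1$ for $i\in[k]$. The integer
\[
E=c\D-\N-\sum_{i\le k}\D_i=\frac{\D-\theta\N}{\theta}-\sum_{i\le k}(\D_i-\theta_i\D)
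\]
satisfies $0\le1/\theta-2k\le E\le cv\m$. As $\fl{c/4}\ge c/8$, we can write $E=\D_{k+1}+\dots+\D_{k'}$, where $k'=k+\fl{c/4}\le c/2$ and the terms are integers in $[0,8v\m]$.

Every $\D_i$ is at most $\D-\m$. Also $f(\D,\D-\D_i)\le2(t-1)+9v+1$, by induction for $i\le k$ and by~\eqref{eq:poly} for $i>k$. A disjoint union with a $(\D-\D_i,\D-\D_i)$ block gives a $(2\D-\D_i,\D-\D_i)$ block and adds $1$ to the cost. Join these $k'$ blocks and $c-2k'$ empty $(\D,0)$ blocks by Lemma~\ref{lem:join}. This adds $1$ more, and the number of servers is $c\D-\sum_{i\le k'}\D_i=\N$.
\end{proof}

The next lemma, proved in Appendix~\ref{app:arith}, says how closely templates approach a given number.

\begin{lem}\label{lem:dense}
There is an absolute integer $B_0\ge2$ such that, for every irrational $y\in(0,B_0^{-2})$ and every $t\ge0$, some $\theta\in\Theta_{t+3}$ satisfies $0\le y-\theta\le1/G_t^y(2)$.
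\end{lem}

We also need two facts, proved in the same appendix.
\begin{itemize}
\item[(P1)] For fixed $\mu$, the function $\xi\mapsto\kappa_\xi(\mu)$ has period $1$, and is constant on some interval $[\xi,\xi+\epsilon)$ to the right of each $\xi$.
\item[(P2)] Let $\phi(\xi)=(a_1\xi+a_2)/(a_3\xi+a_4)$ have rational coefficients, $a_1a_4-a_2a_3>0$, and no pole in a compact interval $I$. Then $\kappa_{\phi(\xi)}(\mu)\le\kappa_\xi(\mu)+O_{\phi,I}(1)$ for irrational $\xi\in I$.
\end{itemize}

\begin{proof}[Proof of Theorem~\ref{thm:scheme}]
Call a compact interval $I\subset[1,\infty)$ \emph{good} if there is a constant $u$ with the following property. For every integer $v\ge1$, every irrational $\xi\in I$, and all $\N\ge\M\ge\m$ with $u\le\N-\xi\M\le v\m$,
\begin{equation}
f(\N,\M)\le2\kappa_\xi(\mu)+O_{I,v}(1).\label{eq:good}
\end{equation}
By~\eqref{eq:poly}, when proving~\eqref{eq:good} we may assume that $\mu$ is large in terms of $I$ and $v$. Put $b=B_0^2$.

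{\it Step 1: $[1,1+1/b]$ is good.} Take $u=2$, $y=1-1/\xi$ and $t=\kappa_y(\mu)$. Lemma~\ref{lem:dense} gives $\theta\in\Theta_{t+3}$ with $0\le y-\theta\le1/\mu$. Since $\D-y\N=(\N-\xi\M)/\xi$ and $\N\le(v+2)\M$, we get $1\le\D-\theta\N\le(2v+2)\m$. Apply Lemma~\ref{lem:round} and (P2).

The next three steps use sub-blocks with
\[
(\N',\M')=(a_1\N+a_2\M,\ a_3\N+a_4\M)+O(1).
\]
In each step the range of $\xi$ is divided into finitely many intervals. On each of them the $a_i$ are fixed rationals, $a_1a_4-a_2a_3>0$, and $a_3\xi+a_4$ is at least a positive constant. For large $\mu$ we will have $\m\le\M'\le\M$. With $\xi'=\phi(\xi)$ as in (P2),
\[
\N'-\xi'\M'=\frac{a_1a_4-a_2a_3}{a_3\xi+a_4}\,(\N-\xi\M)+O(1),
\]
where the error is bounded independently of $v$. So if $\xi'$ lies in a good interval and $u$ is large enough, (P2) gives
\begin{equation}
f(\N',\M')\le2\kappa_\xi(\mu)+O_v(1).\label{eq:transfer}
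\end{equation}

{\it Step 2: $[2,39]$ is good.} Let $a=\fl{b(\xi-1)}$ and $\N_1=\ce{a\M/b}$. Lemma~\ref{lem:euclid} gives $f(\N_1,\M)\le a+b$. The block $(\N-\N_1,\M)$ has $\xi'=\xi-a/b\in[1,1+1/b]$. Apply~\eqref{eq:transfer} and~\eqref{eq:sum}.

{\it Step 3: $[1+1/b,39/20]$ is good.} Let $\omega=\xi/(\xi-1)\in[39/19,b+1]$ and $k=\ce{\omega/2}$, so that $\omega/k\in[39/38,2]$. Split $\N$ into $k$ integers $\N_i$ differing by at most $1$, and put $\M_i=\N_i-\D$. Here $(a_1,a_2,a_3,a_4)=(1/k,0,1/k-1,1)$, and
\[
a_3\xi+a_4=(\xi-1)(\omega/k-1)\ge\frac1{38b},\qquad \xi'=\frac{\omega}{\omega-k}\in[2,39].
\]
Apply~\eqref{eq:transfer} and Lemma~\ref{lem:join}.

{\it Step 4: $[39/20,2]$ is good.} Let $z=\fl{(5\N-8\M)/7}$, and take
\begin{align*}
(\N_0,\M_0)&=(2\M-\N+2z,\ \M-2z),\\
(\N_1,\M_1)=(\N_4,\M_4)&=(z,\ 0),\\
(\N_2,\M_2)=(\N_3,\M_3)&=(\N-\M-2z,\ 2\M-\N+z).
\end{align*}
These satisfy the equations of Lemma~\ref{lem:five}. For large $\mu$, all entries other than $\M_1,\M_4$ are at least $\M/5$. Since $2\N_2-3\M_2=5\N-8\M-7z\in[0,6]$, Lemma~\ref{lem:euclid} gives $f(\N_2,\M_2)\le9$. Also $(\N_0,\M_0)=\frac17(3\N-2\M,\,23\M-10\N)+O(1)$. This map has determinant $1$, and $\xi'=(3\xi-2)/(23-10\xi)\in[11/10,4/3]$. By~\eqref{eq:transfer},
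\[
\sum_jf(\N_j,\M_j)\le2\kappa_\xi(\mu)+O_v(1)\le2\alpha(\mu)+O_v(1)\le\mu/5
\]
for large $\mu$. Hence Lemma~\ref{lem:five} applies.

{\it Step 5.} We have shown that $[1,2]$ is good, say with the integer $u$. Put $c_0=u+1$. If $\D<c_0$, use~\eqref{eq:poly}. Otherwise (P1) gives an irrational $\xi>1$ with $u\le\N-\xi\M\le c_0$ and $\kappa_\xi(\mu)=\kappa_{(\N-c_0)/\M}(\mu)$. Let $j=\fl\xi-1$. By~\eqref{eq:sum}, (P1), and~\eqref{eq:good} at $\xi-j$ with $v=c_0$,
\[
f(\N,\M)\le j+f(\N-j\M,\M)\le\N/\M+2\kappa_\xi(\mu)+O(1).
\]
Now apply~\eqref{eq:secure}.
\end{proof}

\appendices

\section{Proof of Theorem~\ref{thm:converse}}\label{app:converse}

Fix a secure scheme with communication cost at most $\Nr/\m$. The \emph{increments} of a sequence of datasets $k_1,k_2,\dots$ are the numbers $d_i=|\Sc_{k_i}\setminus\bigcup_{j<i}\Sc_{k_j}|$. The sequence is \emph{covering} if they sum to $\N$; every sequence extends to a covering one. For $\Kc\subseteq[\K]$, let $\Uc(\Kc)=\bigcup_{k\in\Kc}\Sc_k$, and let $\Lambda(\Kc)$ be the maximum of $\sum_i\min\{d_i/\m,1\}$ over sequences in $\Kc$.

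We first bound $\eta$ by $\Lambda([\K])$. We then show that, if $\Lambda([\K])$ is close to $\N/\M$, the assignment produces very good lower approximations of $\N/\M$.

\subsection{The Chain Bound}
The next lemma is the bound of~\cite[Theorem~2]{zhou}, which extends that of~\cite{wan}, written in terms of datasets. We include a proof because~\cite{zhou} assumes linear encoding and equal message lengths.

\begin{lem}\label{lem:chain}
$\eta\ge\Lambda([\K])-1$.
\end{lem}
\begin{proof}
By security,
$H(Q)\ge H(X_{[\N]}\mid g_1,\dots,g_\K)=H(X_{[\N]}\mid\sum_kg_k)\ge H(X_{[\N]})-\Ls$.

Let $Y_k$ consist of $Q$ and all gradients except $g_k$. For an $\m$-subset $\Bc$ of $\Sc_k$, the set $\Bc\cup([\N]\setminus\Sc_k)$ has size $\Nr$. Thus $(X_\Bc,Y_k)$ determines $g_k$, and
\begin{equation}
\Ls\le H(X_\Bc\mid Y_k)\le\sum_{n\in\Bc}\T_n.\label{eq:tight}
\end{equation}
By equal load, the right side has average $(\m/\N)\sum_n\T_n$ over all $(k,\Bc)$. Averaging the communication constraint shows that this is at most $\Ls$. So equality always holds in~\eqref{eq:tight}, and $\sum_n\T_n=\N\Ls/\m$. By subadditivity, $H(X_\Bc\mid Y_k)=\sum_{n\in\Bc}\T_n$ also for smaller $\Bc\subseteq\Sc_k$.

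Given a covering sequence, let $\Bc_i$ consist of $\min\{d_i,\m\}$ servers first covered by $k_i$. For $j>i$, the messages $X_{\Bc_j}$ are functions of $Y_{k_i}$. The chain rule in reverse order gives
\[
H(X_{[\N]})\ge\sum_iH(X_{\Bc_i}\mid Y_{k_i})=\sum_i\sum_{n\in\Bc_i}\T_n=\frac{\Ls}{\m}\sum_i|\Bc_i|.
\]
For the last step, if $\m<\M$, equality in~\eqref{eq:tight} forces every $\T_n=\Ls/\m$. If $\m=\M$, the $\Bc_i$ partition $[\N]$.
\end{proof}

Let $e$ be the least positive integer with $\Lambda([\K])\le\N/\M+e$. As $\Lambda([\K])\ge\N/\M$, Lemma~\ref{lem:chain} gives $\eta\ge\N/\M+e-2$. It remains to prove $\kappa\le e+O(1)$.

Put $\psi(d)=\min\{d/\m,1\}-d/\M$, which is nonnegative for $0\le d\le\M$. Extending a sequence to a covering one shows that, for all sequences and all $\Kc$,
\begin{equation}
\sum_i\psi(d_i)\le e,\qquad\Lambda(\Kc)\le|\Uc(\Kc)|/\M+e.\label{eq:excess}
\end{equation}

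\subsection{Removing Nearly Complete Blocks}
Put $\rho=236e$. The following lemma makes the rest of the argument independent of the size of $\N/\M$.

\begin{lem}\label{lem:core}
If $\mu\ge100e$, there are a partition $[\K]=\Kc_0\cup\Kc_1$ and an integer $P\ge0$ with
\[
|\Kc_1|\ge Pw,\qquad|\Uc(\Kc_1)|\le P\M+\rho\m,\qquad|\Uc(\Kc_0)|\le\rho\M,\qquad\Lambda(\Kc_0)\le\rho.
\]
\end{lem}
\begin{proof}
For $d\le4\m$ we have $\psi(d)\ge d/(8\m)$. So~\eqref{eq:excess} implies:
\begin{itemize}
\item[$(*)$] If $\Uc$ is a union of sets $\Sc_k$, and $|\Sc_k\setminus\Uc|\le4\m$ for all $k\in\Kc$, then $|\Uc(\Kc)\setminus\Uc|\le8e\m$.
\end{itemize}

{\it Step 1: anchors.} Choose datasets with increments greater than $\M/2$ for as long as possible. Suppose $h$ are chosen and they cover $\N'$ servers. Their increments have $\psi(d)=1-d/\M$, and all later increments have $\psi(d)\ge d/\M$. Hence $h\M-\N'\le e\M$ and $\N-\N'\le e\M$.

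The servers lying in at least two chosen sets account for at most $2(h\M-\N')\le2e\M$ incidences. So at most $20e$ chosen sets contain more than $0.1\M$ such servers. Call the other chosen datasets \emph{anchors}; there are at least $\N/\M-21e$ of them. Each anchor $a$ has a set $\Cc_a\subseteq\Sc_a$, of size at least $0.9\M$, that is disjoint from the sets of all other anchors.

The \emph{cluster} of $a$ consists of all $k$ with $|\Sc_k\cap\Cc_a|>0.6\M$. Clusters are disjoint. Put $\Sc_k^\circ=\Sc_k\setminus\Sc_a$ if $k$ is in the cluster of $a$, and $\Sc_k^\circ=\Sc_k$ if $k$ is in no cluster.

{\it Step 2: most clusters are large.} We build a new sequence in rounds, writing $\Uc$ for the set covered so far. Between rounds, every unused anchor $a$ satisfies $|\Cc_a\cap\Uc|<0.2\M$. While some $k$ has $|\Sc^\circ_k\setminus\Uc|\ge\m$, perform the following round. Append the anchor of $k$, if it exists and is unused. Then append $k$. Then append every unused anchor $a$ with $|\Cc_a\cap\Uc|\ge0.2\M$. Each of these last anchors has $|\Cc_a\cap\Uc|<0.8\M$, so all increments are at least $\m$.

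Suppose the process stops after $j$ rounds. The $j$ selected datasets are not anchors, and the unused anchors could still be appended with increments at least $\m$. Thus $j+\N/\M-21e\le\Lambda([\K])$, so $j\le22e$. At most $j$ anchors start a round. At most $5j$ are appended at the ends of rounds, since their disjoint sets $\Cc_a$ each contain at least $0.2\M$ servers of the selected datasets. So at the end
\begin{equation}
|\Uc|\le7j\M\le154e\M,\qquad|\Sc_k^\circ\setminus\Uc|<\m\ \text{ for all }k.\label{eq:stop}
\end{equation}

For an unused anchor $a$, apply $(*)$ to the union of $\Uc$ and the sets of all other anchors. It shows that the datasets outside the cluster of $a$ cover fewer than $0.2\M+8e\m<0.9\M$ servers of $\Cc_a$. Some server therefore stores only datasets of this cluster, and the cluster has at least $w$ members.

{\it Step 3: most clusters are narrow.} Call an unused anchor $a$ \emph{wide} if $|\Sc_k\setminus\Sc_a|>4\m$ for some $k$ in its cluster. Let $J$ be the number of wide anchors. We show that $J\le80e$.

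For each wide $a$, choose $k_a$ uniformly and independently from its cluster. The clusters are disjoint and have at least $w$ members, so
\begin{equation}
\sum_a\Pr[n\in\Sc_{k_a}]\le1\quad\text{for every server }n.\label{eq:spread}
\end{equation}
The quantity $|\Sc\setminus\Sc'|$ is a metric on $\M$-sets. So we can choose $k_a'$ in the same cluster, as a function of $k_a$, such that $\Bc_a=\Sc_{k_a}\setminus\Sc_{k_a'}$ and $\Bc_a'=\Sc_{k'_a}\setminus\Sc_{k_a}$ have common size greater than $2\m$. This size is at most $0.8\M$, by the definition of a cluster. For wide $a\neq b$ put
\[
c_{ab}=\frac{|\Bc_a\cap\Sc_{k_b}|}{|\Bc_a|}+\frac{|\Bc_b'\cap\Sc_{k_a}|}{|\Bc_b'|}.
\]
By~\eqref{eq:spread} and independence, $\mathbb E\sum_{a\ne b}c_{ab}\le2J$.

Mark each wide anchor independently with probability $1/8$. Discard a marked $a$ if the sum of $c_{ab}$ over marked $b\neq a$ exceeds $1/2$. The expected number of marked anchors left is at least $J/8-2\cdot2J/64=J/16$. Fix an outcome with at least this many, and order them by increasing $|\Bc_a|$. For each in turn, list $k_a'$ and then $k_a$. An earlier pair $k_b',k_b$ covers at most $c_{ab}|\Bc_a|$ servers of $\Bc_a$. So the increment of $k_a$ lies in $[\m,0.8\M]$, where $\psi\ge0.2$. By~\eqref{eq:excess}, $J\le80e$.

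{\it Step 4.} Let $P$ be the number of unused anchors that are not wide. Let $\Kc_1$ be the union of their clusters, and $\Kc_0$ its complement. Step 2 gives $|\Kc_1|\ge Pw$, and $(*)$ gives $|\Uc(\Kc_1)|\le P\M+8e\m$. By~\eqref{eq:stop}, we may apply $(*)$ to $\Kc_0$ and the union of $\Uc$ with the sets of the wide anchors. This gives $|\Uc(\Kc_0)|\le234e\M+8e\m\le235e\M$. Finally, $\Lambda(\Kc_0)\le\rho$ by~\eqref{eq:excess}.
\end{proof}

\subsection{Splitting a Class}
A \emph{class} is a nonempty $\Kc\subseteq\Kc_0$, and its \emph{slack} is $|\Uc(\Kc)|-\M$. The next proof adapts the extraction of indivisible sets in the stable regularity lemma~\cite{ms}.

\begin{lem}\label{lem:split}
Let $x\ge2$ be an integer with $\mu\ge(\rho+1)x^{\rho+1}$. A class $\Kc$ with slack at least $2\rho\M/x$ can be partitioned into at most $x^{\rho+1}$ classes $\Kc'$, each with $\Lambda(\Kc')\le\Lambda(\Kc)-1$.
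\end{lem}
\begin{proof}
Let $\Uc=\Uc(\Kc)$. Call $\Ic\subseteq\Uc$ \emph{pure} if every $k\in\Kc$ has $|\Ic\cap\Sc_k|<\m$ or $|\Ic\setminus\Sc_k|<|\Ic|/x$. If $\Ic$ is not pure, replace it by $\Ic\setminus\Sc_k$ for a violating $k$. The successive $k$ have increments at least $\m$, so this can happen at most $\rho$ times. Thus every $\Ic$ has a pure subset of size at least $|\Ic|/x^\rho$.

Remove such subsets from $\Uc$ until fewer than $|\Uc|/x$ servers remain. This gives at most $x^{\rho+1}$ disjoint pure sets $\Ic_j$, each of size at least $|\Uc|/x^{\rho+1}\ge(\rho+1)\m$. Every $k\in\Kc$ has $|\Ic_j\cap\Sc_k|<\m$ for some $j$. Otherwise the slack $|\Uc\setminus\Sc_k|$ would be less than $2|\Uc|/x\le2\rho\M/x$. Partition $\Kc$ according to the least such $j$.

Let $\Kc'$ be the part belonging to $j$. When its members are listed, each covers fewer than $\m$ new servers of $\Ic_j$. Hence $|\Ic_j\cap\Uc(\Kc')|\le\m\Lambda(\Kc')\le\rho\m$, and $\Kc'$ misses at least $\m$ servers of $\Uc$. Appending the rest of $\Kc$ to an optimal sequence for $\Kc'$ therefore gains at least $1$.
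\end{proof}

\subsection{Rational Approximations from Partitions}
Write $G_t=G_t^{\N/\M}$. Consider a partition of $\Kc_0$ into at most $n$ classes $\Kc^{(i)}$, with maximum slack $\Delta$ (zero if $\Kc_0$ is empty). Let $\mathcal Y=[\N]\setminus\Uc(\Kc_1)$, and define the fractional covering number
\[
\tau=\min\Bigl\{\sum_iz_i:\ z_i\ge0,\ \sum_{i:\,s\in\Uc(\Kc^{(i)})}z_i\ge1\ \text{ for all }s\in\mathcal Y\Bigr\}.
\]
The minimum is attained at a vertex. The constraints have coefficients $0$ and $1$, so by Cramer's rule $\tau$ has denominator at most $n!$.

The choice $z_i=|\Kc^{(i)}|/w$ is feasible, so $\tau\le|\Kc_0|/w\le\N/\M-P$. Counting incidences gives $|\Kc_0|\M\le w|\Uc(\Kc_0)|$, so also $\tau\le\rho$. Summing the constraints gives $\tau(\M+\Delta)\ge|\mathcal Y|\ge\N-P\M-\rho\m$. Thus $P+\tau$ is a lower approximation of $\N/\M$, and
\begin{equation}
\frac1{G_0(n!)}\le\frac\N\M-(P+\tau)\le\frac{\rho(\Delta+\m)}{\M}.\label{eq:approx}
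\end{equation}

Put $x=4n^2G_0(n!)$ and $F_0(n)=(n+1)x^{n+1}$. Suppose $n\ge\rho$ and $F_0(n)\le\mu$. Then $\rho\m/\M\le1/(2G_0(n!))$, and~\eqref{eq:approx} gives
$\Delta\ge\M/(2\rho G_0(n!))\ge2\rho\M/x$.
So Lemma~\ref{lem:split} splits some class and leaves at most $F_0(n)$ classes.

\subsection{Completion of the Proof}
We bound the splitting process by the usual argument for controlled descending sequences; compare~\cite{ffss}. Let $n_0=(\rho+1)(2\rho)^{\rho(\rho+1)}$ and $F_{t+1}(n)=F_t^{(n+1)}(n)$. We claim that
\begin{equation}
\mu<F_{e+1}(n_0).\label{eq:length}
\end{equation}
We may assume $\mu\ge n_0$, so that Lemma~\ref{lem:core} applies. Starting from $\Kc_0$, repeatedly split every class with slack at least $\M$, using Lemma~\ref{lem:split} with $x=2\rho$. After at most $\rho$ generations there are at most $n_0$ classes, all with slack less than $\M$. Define the \emph{rank} of a class as $\fl{\Lambda(\Kc)}$. By~\eqref{eq:excess}, all ranks now lie in $[e+1]$. A split replaces a class by classes of smaller rank.

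We prove the following by induction on $t$. Suppose there are at most $n$ classes, $n\ge\rho$, and $F_t(n)\le\mu$. Then some run of splits includes the split of a class of rank greater than $t$, and ends with at most $F_t(n)$ classes. The case $t=0$ was shown above. For $t+1$, concatenate $n+1$ runs for $t$. If no class of rank greater than $t+1$ were split, then no class of rank $t+1$ would be created. Yet $n+1$ such classes would be split, which is impossible. This completes the induction. Since no rank exceeds $e+1$, \eqref{eq:length} follows.

By (H1) and (H2) of Appendix~\ref{app:arith}, there is an absolute $j$ with $F_t\le G_{t+j}$ for all $t$ and $n_0\le G_j(e)\le G_j(G_e(2))$. So~\eqref{eq:length} gives $\mu<G_{e+O(1)}(2)$. Hence $\kappa\le e+O(1)$, as required.\hfill$\square$

\section{Proof of Theorem~\ref{thm:exact}}\label{app:exact}

By~\eqref{eq:poly} and~\eqref{eq:sum}, $f(\N,\M)\le p-1+f(\M+r,\M)\le p+r/\m$. So $p-1+r/\m$ is always achievable with the known constructions, and only the converse needs proof.

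Put $s=\M-\m=\N-\Nr$, and call an increment \emph{large} if it exceeds $\m$. A covering sequence with at most $p$ large increments has
\begin{equation}
\sum_i\min\{d_i,\m\}\ge\N-ps=p\m+r.\label{eq:few}
\end{equation}
For any other covering sequence the sum is at least $(p+1)\m$. Lemma~\ref{lem:chain} now gives the general lower bound, and settles the case $r\le\m$. This includes $s=0$.

Let $\m\ge2s>0$, and suppose for a contradiction that $\m\Lambda([\K])<p\m+r$. By~\eqref{eq:few}, every covering sequence has at least $p+1$ large increments. Since $r<\m+s\le2\m$, it has exactly $p+1$, and its other increments sum to less than $s$. Let $k_1,\dots,k_{p+1}$ be the datasets with large increments in one covering sequence. Together they miss fewer than $s$ servers.

Every $\Sc_k$ shares at least $s$ servers with some $\Sc_{k_i}$. Indeed, suppose it does not. The $k_i$ together cover more than $\M-s\ge s$ servers of $\Sc_k$. The shortest prefix of $k_1,\dots,k_{p+1}$ that covers at least $s$ of them covers fewer than $2s$. Appending $k$ to this prefix gives an increment $d$ with $s\le\M-2s<d\le\m$. This contradicts the bound on the increments that are not large.

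Partition $[\K]$ into $p+1$ parts, such that each dataset of part $i$ shares at least $s$ servers with $k_i$. Fix $i$, and list all $k_j$ with $j\ne i$, followed by their parts. At most $p$ increments are large, so this sequence is not covering. Some server therefore stores only datasets of part $i$, and that part has at least $w$ members. Summing over $i$ gives $\K\ge(p+1)w$. This means $\N\ge(p+1)\M$, a contradiction. Lemma~\ref{lem:chain} completes the proof.\hfill$\square$

\section{Proofs of Lemma~\ref{lem:dense} and Corollary~\ref{cor:main}}\label{app:arith}

\subsection{Properties of the Hierarchy}
The following facts follow from~\eqref{eq:kappa} by induction. Here $G_t=G_t^\xi$ for any $\xi$.
\begin{itemize}
\item[(H1)] $G_t(x)$ is nondecreasing in $t$ and $x$, $G_t\ge A_t$, and $G_t\circ G_t\le G_{t+1}$. Also $A_t(2)\ge t+3$ and $A_2(x)\ge2^x$, and $A_3(x)$ exceeds $x^4$, $x^x$ and a tower of $x$ twos. Consequently, a fixed expression built from $x$, positive integer constants and $G_0$ by composition, sums, products, powers and factorials is at most $G_j(x)$, with $j$ independent of $\xi$ and $x$.
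\item[(H2)] Let $F_0,F_0'$ be nondecreasing functions that exceed their argument, and generate $F_t,F_t'$ by the recursion in~\eqref{eq:kappa}. Let $z\le\infty$. If $\min\{F_0(x),z\}\le F_0'(x)$ for all $x\ge x_1$, then $\min\{F_t(x),z\}\le F_t'(x)$ for all $t$ and all $x\ge x_1$.
\end{itemize}

In (P1), periodicity is clear. A sufficiently small increase $\epsilon$ of $\xi$ increases $\delta_\xi(x)$ by exactly $\epsilon$ for all $x\le\mu$. The ceiling function is left-continuous, so $\min\{G_0^\xi(x),\mu\}$ does not change, also when $\delta_\xi(x)=0$. Apply (H2) in both directions with $z=\mu$.

For a positive integer $h$, write $y\succeq_h\xi$ if $\delta_y(hx)\le h\delta_\xi(x)$ for all $x\ge1$. This relation is preserved when $h$ increases. Moreover, $z\succeq_hy$ and $y\succeq_{h'}\xi$ imply $z\succeq_{hh'}\xi$.

For (P2), choose an integer $h_0$ such that $\phi$ is increasing and Lipschitz within distance $1/h_0$ of $I$. Let $a/b$ be the best lower approximation of $\xi$ with $b\le h_0x$. Then $\phi(a/b)\le\phi(\xi)$ has denominator $O(x)$ and error $O(\delta_\xi(x))$. So $\phi(\xi)\succeq_h\xi$ for some $h=h(\phi,I)$. This gives $G_0^\xi(x)\le hG_0^{\phi(\xi)}(hx)$. By (H1) and (H2), $G_t^\xi\le G_{t+j}^{\phi(\xi)}$ for all $t$, with $j=j(h)$.

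\subsection{Proof of Lemma~\ref{lem:dense}}
The construction fills the remaining error greedily and recursively, in the spirit of the construction of fusible numbers~\cite{enx}. We start with two observations.
\begin{itemize}
\item[(E1)] A fraction $a/B\in[0,1)$ is a sum of at most $8\log_2(2B)$ elements of $\Theta_1$.
\item[(E2)] There is an absolute $x_0\ge2$ such that, for real $x\ge x_0$, every fraction in $[0,1/x]$ with denominator at most $x^6$ belongs to $\Theta_2$.
\end{itemize}
For (E1) we use the classical binary remainder method for Egyptian fractions. Choose $B\le2^j<2B$, and write $a2^j=sB+s'$ with $0\le s'<B$. Then $a/B=s/2^j+s'/(B2^j)$. Expanding $s,s'<2^j$ in binary gives at most $2j$ unit fractions. Replace each $1/n$ by four copies of $1/(4n)\in\Theta_1$.

For (E2), let $a/b>0$ be such a fraction, and put $c=\ce{b/a}\ge x$. By (E1), $c-b/a$ is a sum of $O(\log x)$ elements of $\Theta_1$. This number is at most $c/4-1$ for large $x$, so~\eqref{eq:template} applies.

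Fix an irrational $\xi$, write $G_t=G^\xi_t$, and let $B_0\ge x_0$ be a large absolute integer. We prove two statements for all irrational $y$ and all integers $B\ge B_0$.
\begin{itemize}
\item[$(\mathrm I_t)$] If $y\succeq_B\xi$, there is a multiple $B'\ge G_t(B)$ of $B$ such that $\fl y_{B'}-\fl y_B$ is a sum of three elements of $\Theta_{t+2}$.
\item[$(\mathrm{II}_t)$] If $0<y<B^{-2}$ and $y\succeq_{B^3}\xi$, there are integers $W\ge\max\{G_{t+1}(B),B^2\}$ and $d\in[W,W^2]$ such that $W/d\in\Theta_{t+3}$ and $0\le y-W/d\le1/W$.
\end{itemize}
The lemma follows from $(\mathrm{II}_t)$ with $\xi=y$ and $B=B_0$.

{\it Proof of $(\mathrm I_0)$.} Let $g=G_0(B)$. There is a fraction $a/b\le y$ with $b\le B^2$ and $y-a/b\le B\delta_\xi(B)\le2B/g$. Put $B'=Bbg$ and $x=\max\{B,g/(2B)\}$. By (E2), $\fl y_{Bb}-\fl y_B\in\Theta_2$. Also $0\le\fl y_{B'}-\fl y_{Bb}\le1/x$, and $B'\le x^6$ because $g\le2Bx\le x^3$. So this difference is in $\Theta_2$ as well. The third element is $0$.

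{\it $(\mathrm I_t)$ implies $(\mathrm{II}_t)$.} Put $c=\ce{1/y}>B^2$ and $z=c-1/y\in(0,1)$. For $x\ge1$, the best lower approximation $a/b$ of $y$ with $b\le cx$ is at least $1/c$. Hence $c-b/a$ is a lower approximation of $z$, with denominator at most $cx$ and error at most $c^2\delta_y(x)$. Thus $z\succeq_{c^2}y$, and so $z\succeq_{c^4}\xi$.

Apply $(\mathrm I_t)$ to $z$ a total of $B+1$ times, starting from the denominator $c^4$. We reach a denominator $W\ge G_t^{(B+1)}(c^4)\ge\max\{G_{t+1}(B),c^4\}$. Use (E1) for $\fl z_{c^4}$. Then $\fl z_W$ is a sum of at most
\[
8\log_2(2c^4)+3(B+1)\le c/4-1
\]
elements of $\Theta_{t+2}$. The inequality holds because $c>B^2$ and $B_0$ is large. So $\theta=1/(c-\fl z_W)$ lies in $\Theta_{t+3}$. It equals $W/d$, where $d=cW-\fl{Wz}\in[W,W^2]$. Finally, $y-\theta=y\theta(z-\fl z_W)\in[0,1/W]$.

{\it $(\mathrm{II}_t)$ implies $(\mathrm I_{t+1})$.} Put $y'=y-\fl y_{B^2}$. Then $y'\succeq_{B^2}y$, so $(\mathrm{II}_t)$ applies to $y'$ and gives $W$ and $d$. With $B'=B^2d\in[W,W^3]$,
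\[
\fl y_{B'}-\fl y_B=\bigl(\fl y_{B^2}-\fl y_B\bigr)+\frac Wd+\Bigl(\fl y_{B'}-\fl y_{B^2}-\frac Wd\Bigr).
\]
The number $\fl y_{B^2}+W/d$ is a multiple of $1/B'$ lying in $[y-1/W,y]$. So the last term lies in $[0,1/W]$. By (E2), the first and last terms belong to $\Theta_2$.\hfill$\square$

\subsection{Proof of Corollary~\ref{cor:main}}
(a) Let $z=\ce{\sqrt{1+\log^*\mu}\,}$ and $\xi=(\N-c_0)/\M$. Exclude the residues $r$ with $br\bmod\M<c_0b$ for some $b\in[z]$. For a given $b$ they lie in $b$ half-open intervals of length $c_0$. So at most $c_0z^2$ residues are excluded.

For the other residues, $\fl{\N/\M}_b\le\xi$ for all $b\in[z]$. Hence $G_0^\xi(x)\ge G_0^{\N/\M}(x)$ for $x\le z$, and (H2) gives $G^\xi_\kappa(2)\ge\min\{\mu,z\}$. Since $A_3(z^2)\ge\mu$, (H1) gives $\kappa_\xi(\mu)\le\kappa+O(1)$. Apply Theorems~\ref{thm:converse} and~\ref{thm:scheme}.

(b) Put $a=\alpha(\mu)$ and $z=\mu^{1/3}$. By the two theorems it suffices to show $\kappa\ge a-4$, so we may assume $a\ge4$. Exclude the residues $r$ with $br\bmod\M<\M/(ab^2)$ for some positive integer $b\le z$. Their number is at most
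\[
\sum_{b\le z}\Bigl(\frac{\M}{ab^2}+b\Bigr)\le\frac{2\M}a+\mu^{2/3}=O(\M/a).
\]
The residue $\M-1$ is not excluded, because $\M-b\ge\M/2$ for $b\le z$.

For any remaining residue, $G_0^{\N/\M}(x)\le ax^3\le A_3(x)$ when $a\le x\le z$. By (H2), $z\le A_{\kappa+3}(a)$. Also $a\le A_{a-3}(2)$. With $j=\max\{\kappa+3,a-3\}$, we get
\[
\mu=z^3\le A_j(A_j(A_j(2)))=A_{j+1}(2).
\]
Thus $a\le j+1$. This forces $j=\kappa+3$, and so $\kappa\ge a-4$.\hfill$\square$

\end{document}
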